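# Adaptive Message Ablation: Action Certificates against Adversarial Communication at Near-Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that acts on $n$ messages can be misled if $C$ of them are corrupted. The Ablated Message Ensemble of Sun et al. evaluates a base policy on subsets of $k$ messages, and certifies that the aggregated action is benign or lies in the coordinate range of the benign actions. It needs a strong consensus in the first case and $k=O(n/C)$ in the second. Later work on black-box evaluation permits a much larger $k$, but uses many evaluations on subsets fixed in advance.

We determine, up to factors polynomial in $n$, how many evaluations these certificates require for every feasible $k$. We do the same for the stronger convex-hull certificate in any fixed dimension. The optimal defense chooses its subsets adaptively. With $q$ actions and $k+qC=o(n)$, it always returns a benign action, and uses $\mathrm{poly}(n)\,e^{(1+o(1))kC/n}$ evaluations in expectation. Every ensemble with preselected subsets needs at least $e^{qkC/n}$. For a fixed number of actions or a fixed dimension, and away from the feasibility threshold, a high-probability variant nearly attains the optimal exponent in total running time.

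## 1 Introduction

Agents in multi-agent reinforcement learning communicate to make up for partial observations, and this gives an attacker a way to steer them. Sun et al. [1] proposed a certifiable defense, the Ablated Message Ensemble (AME). A base policy is trained to act on $k$ of the $n$ received messages. At test time, AME evaluates it on all $k$-subsets and takes a plurality vote or a coordinatewise median. Their main theorems relate the result to the set $\mathcal A_{\rm benign}$ of actions that the base policy could have taken without an attack. Three challenges remain.

**Challenge I:** The discrete certificate depends on a vote count that the attacker can influence.

**Challenge II:** The continuous certificate needs $k<(\ln 2)\,n/C$, and it only places the action in a bounding box.

**Challenge III:** The known ways around these restrictions are expensive. Helly's theorem gives a convex-hull guarantee for large $k$ if all subsets are evaluated [2], and covering designs reduce the number of subsets [3]. The resulting ensemble must be prepared for several hypothetical sets of attackers at once, and it pays an exponential factor for each.

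In this paper we show that only one of these factors has to be paid. Our defense, **Adaptive Message Ablation (AMA)**, uses the actions seen so far to decide which messages to leave out next. For $n\ge jC+k$, define

$$\Lambda_j:=\binom{n-(j-1)C}{k}\Big/\binom{n-jC}{k}=\prod_{i=0}^{k-1}\Big(1+\frac{C}{n-jC-i}\Big).$$

Then $e^{kC/n}\le\Lambda_j\le e^{kC/(n-jC-k+1)}$. Each certificate in the following table has a parameter $h$, and it can be guaranteed on all inputs exactly when $n\ge hC+k$. The table gives the number of policy evaluations. Every entry is both an upper and a lower bound, up to a factor polynomial in $n$.

| Certified set | $h$ | Subsets fixed in advance | Adaptive subsets |
|---|---|---|---|
| $\mathcal A_{\rm benign}$, with $q$ actions | $q$ | $\Lambda_1\cdots\Lambda_q$ | $\Lambda_q$ |
| $\mathsf{Range}(\mathcal A_{\rm benign})\subset\mathbb R^L$ | $2$ | $\Lambda_1\Lambda_2$ | $\min\{L,\Lambda_1\}\,\Lambda_2$ |
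| $\mathrm{conv}(\mathcal A_{\rm benign})\subset\mathbb R^L$, $L$ fixed | $L+1$ | $\Lambda_1\cdots\Lambda_{L+1}$ | $\Lambda_{L+1}$ |

Our contributions are the following.

**(1)** We give defenses that attain the last column and whose certificates hold with probability one (Theorems 4.5 and 4.6).

**(2)** We prove matching lower bounds for all randomized defenses, and we show that adaptivity is necessary (Theorem 4.8).

**(3)** For fixed $h$ and $\alpha>0$, and $k+hC\le(1-\alpha)n$, we obtain a high-probability certificate in total time $\Lambda_h^{1+\alpha}$, up to polynomial factors (Theorem 4.9).

We do not claim as new that $n\ge hC+k$ suffices when evaluations are free. Section 5 traces that fact to earlier work.

## 2 Communicative Multi-agent Reinforcement Learning

**Agent and Base Policy.** We use the model of [1] and consider one of $N$ agents at one time step. The agent has a history $\tau$ and receives $n=N-1$ messages $\mathbf m=(m_1,\dots,m_n)$. Its action space $\mathcal A$ is either a set of $q\ge2$ actions or $\mathbb R^L$. A deterministic base policy $\hat\pi$ maps $\tau$ and $k$ messages to an action, where $1\le k\le n$. Nothing is assumed about how it was trained.

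**Forward Passes.** A *$k$-sample* is a $k$-subset $S$ of $[n]=\{1,\dots,n\}$. We write $f(S):=\hat\pi(\tau,(m_i)_{i\in S})$ and call $f$ the *table* of the current step. One evaluation of $\hat\pi$ is a *forward pass*.

## 3 Problem Formulation: Certificates and Their Cost

**Threat Model.** The received vector $\mathbf m$ differs from an unknown vector $\mathbf m_{\rm benign}$ in at most $C$ positions, where $1\le C\le n$. The changes are arbitrary. As in [1], $\mathcal A_{\rm benign}$ is the set of outputs of $\hat\pi$ on the $k$-samples of $\mathbf m_{\rm benign}$.

**Three Certificates.** A defense must return an action $\tilde a\in\langle\mathcal A_{\rm benign}\rangle$, where $\langle\cdot\rangle$ is one of the following closure operations.

- *Discrete:* $\langle K\rangle=K$, and $h=q$.
- *Range:* $\langle K\rangle=\mathsf{Range}(K)$ is the smallest axis-parallel box containing $K$, and $h=2$.
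- *Hull:* $\langle K\rangle=\mathrm{conv}(K)$, and $h=L+1$.

The first two are the certificates of [1], and the third implies the second. In each case $h$ is the *Helly number*: if finitely many sets of the form $\langle K\rangle$ have no common point, then some $h$ or fewer of them have none. In the discrete case, choose for each action a set that omits it. The other two cases follow from Helly's theorem in $\mathbb R$ and in $\mathbb R^L$.

**The Conditions of AME.** In our notation, the continuous certificate of [1] assumes $\Lambda_1<2$. The discrete certificate assumes that the winning action receives more than a $1-1/\Lambda_1$ fraction of all votes.

**Goal.** A defense is *$\delta$-certified* if, for every base policy, message vector and attack, it fails with probability at most $\delta$ over its own coins. Its *cost* is the worst case, over inputs, of the expected number of forward passes. It is *non-adaptive* if it chooses all its forward passes before seeing any result. Both AME and its partial-sample variant are non-adaptive. We seek $0$-certified defenses of least cost.

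## 4 Provably Robust Defense with Adaptive Ablation

Section 4.1 describes the algorithms and Section 4.2 states their certificates. Section 4.3 gives the lower bounds, and Section 4.4 treats running time. The longer proofs are in Appendix A.

### 4.1 Adaptive Message Ablation (AMA)

A *suspect* is a $C$-subset of $[n]$. Let $\mathcal T$ be the set of suspects, and put $\ell:=1+\ln\binom nC\le n+1$. During a step, the defense keeps for each suspect the actions that it has seen without using that suspect's messages:

$$K_T:=\{f(S): S\text{ has been evaluated and }S\cap T=\emptyset\}.$$

**Definition 4.1 (Verified Action).** An action is *verified* if it belongs to $\langle K_T\rangle$ for every $T\in\mathcal T$.

Some suspect $T$ contains all corrupted positions, and for that suspect $K_T\subseteq\mathcal A_{\rm benign}$. Hence **every verified action lies in $\langle\mathcal A_{\rm benign}\rangle$**.

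This criterion is a version of the deletion depth used in [2, 3, 4]. Combining the ideas of those papers gives the baseline that we improve.

**Proposition 4.2 (Non-adaptive Baseline).** If $n\ge hC+k$, there is a fixed family of at most $\lceil h\ell\,\Lambda_1\cdots\Lambda_h\rceil$ $k$-samples after whose evaluation a verified action exists.

*Proof.* A uniform $k$-sample avoids $h$ given suspects with probability at least $\binom{n-hC}{k}/\binom nk=1/(\Lambda_1\cdots\Lambda_h)$. Draw the stated number of samples independently. The probability that some $h$-tuple of suspects is avoided by no sample is at most $|\mathcal T|^he^{-h\ell}<1$. So there is a family for which any $h$ of the sets $K_T$ intersect, whatever the table. The Helly property then gives a verified action. ∎

**Leaving One Suspect Out.** To improve on this, AMA deliberately avoids $h-1$ random suspects and leaves the last one to chance. For $U\subseteq[n]$ with $|U|\le n-k$, let $u_U$ be the uniform distribution on the $k$-samples disjoint from $U$.

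**Lemma 4.3 (Leave One Suspect Out).** If $n\ge HC+k$, $|U|\le(H-1)C$ and $T\in\mathcal T$, then $u_U(S)\ge u_{U\cup T}(S)/\Lambda_H$ for every $S$.

*Proof.* Put $p=n-|U|$. On the support of $u_{U\cup T}$, the ratio $u_U/u_{U\cup T}$ is at least

$$\binom{p-C}{k}\Big/\binom pk=\prod_{i=0}^{k-1}\Big(1-\frac C{p-i}\Big).$$

This product increases with $p$, and it equals $1/\Lambda_H$ at $p=n-(H-1)C$. ∎

Thus, for each suspect $T$, a draw from $u_U$ behaves with probability $1/\Lambda_H$ as if it had been designed to avoid $T$ as well. One forward pass therefore serves many suspects.

**Algorithm 1 (AMA for Discrete Actions).** Repeat the following steps.

1. For each action $a$, let $V_a=\{T:a\notin K_T\}$. If some $V_a$ is empty, return $a$.
2. Draw an action $J$ uniformly. For each $a\ne J$, independently draw $T_a$ uniformly from $V_a$.
3. Evaluate $f$ on one uniform $k$-sample disjoint from $\bigcup_{a\ne J}T_a$.

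**Algorithm 2 (AMA for Continuous Actions).** The parameters are integers $H$ and $D$, specified in Appendix A.2. Give every suspect weight $1$, and repeat the following round.

1. Let $w$ be the distribution on $\mathcal T$ proportional to the weights.
2. Independently $D$ times, draw $H-1$ independent suspects from $w$ and evaluate $f$ on a uniform $k$-sample disjoint from them.
3. Find a point $x$ that minimizes $w\{T:x\notin\mathrm{conv}K_T\}$. If the minimum is zero, return $x$.
4. Double the weight of each $T$ with $x\notin\mathrm{conv}K_T$.

Step 4 is Clarkson's reweighting method [11]. Both algorithms return only verified actions, so their coins affect the cost but never the validity of the certificate.

### 4.2 Robustness Certificates of AMA

**Condition 4.4 (Enough Messages).** The ablation size satisfies $k\le n-hC$.

**Remarks.** (1) The condition does not involve the messages, so the attacker cannot invalidate it. (2) By Theorem 4.8(a), no weaker condition on $n$, $k$ and $C$ is sufficient.

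#### 4.2.1 Certificates for Discrete Action Space

**Theorem 4.5 (Discrete Action Certificate).** If $n\ge qC+k$, then Algorithm 1 returns an action in $\mathcal A_{\rm benign}$ with probability one. Its cost is at most $q^2\ell\,\Lambda_q$.

No agreement among the benign messages is required. When $n<qC+k$, one can still evaluate the whole table and look for a verified action. Under the consensus condition of [1], the plurality winner is verified, because no suspect meets all the samples that vote for it. So this fallback covers every input certified in [1].

#### 4.2.2 Certificates for Continuous Action Space

**Theorem 4.6 (Continuous Action Certificates).** Let $\mathcal A=\mathbb R^L$.

**(a)** If $n\ge2C+k$, there is a $0$-certified defense for $\mathsf{Range}(\mathcal A_{\rm benign})$ of cost $O(\ell\min\{L,\Lambda_1\}\Lambda_2)$.

**(b)** Let $h=L+1$. If $n\ge hC+k$, then Algorithm 2 with $H=h$ returns an action in $\mathrm{conv}(\mathcal A_{\rm benign})$ with probability one, at cost $h^{O(h)}\ell\,\Lambda_h$. If $n\ge8h^3C+k$, then the choice $H=8h^3$ gives the same certificate at cost $O(h^5\log h\cdot\ell\,\Lambda_H)$.

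Membership is exact, and the bounds do not depend on the magnitude or precision of the actions. Unlike the range certificate, the hull certificate preserves every convex constraint satisfied by the benign actions, such as a bound on speed or on total spending.

**Reward Certificate.** Fix the policies of the other agents. Let $s$ be a Markov state that includes the victim's history and the benign messages. Suppose that rewards are bounded, that the discount factor is $\gamma<1$, and that the attack affects the process only through the victim's action. Define

$$\underline V(s)=\min_{a\in\mathcal A_{\rm benign}(s)}\underline Q(s,a),\qquad \underline Q(s,a)=R(s,a)+\gamma\,\mathbb E[\underline V(s')\mid s,a].$$

This is the value of the unattacked base policy under the least favorable choice of $k$-samples.

**Corollary 4.7.** In the setting of Theorem 4.5, the expected return from $s$ under any attack is at least $\underline V(s)$. The same holds in the setting of Theorem 4.6(b) if every $\underline Q(s,\cdot)$ is quasi-concave.

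*Proof.* In both cases $\underline Q(s_t,\tilde a_t)\ge\underline V(s_t)$ at every step. Multiply by $\gamma^t$, take expectations and sum over $t$. ∎

### 4.3 Optimality of AMA

The following bounds hold even for defenses that evaluate $\hat\pi$ on messages of their own making.

**Theorem 4.8 (Lower Bounds).** Consider any of the three certificates, and a message space with at least $n+h$ elements. Let $\delta<1/h$.

**(a)** If $n<hC+k$, no defense is $\delta$-certified, even with full knowledge of $\hat\pi$.

If $n\ge hC+k$, then every $\delta$-certified defense satisfies the following.

**(b)** Its cost is at least $(1-h\delta)\Lambda_h$.

**(c)** If it is non-adaptive, its cost is at least $(1-h\delta)\Lambda_1\cdots\Lambda_h$.

**(d)** For the range certificate, its cost is at least $(1-2\delta)\min\{L,\Lambda_1\}\Lambda_2/(n+2)$.

Since $q\le n$ under Condition 4.4, this completes the table of Section 1. For a fixed number of actions or a fixed dimension, the upper and lower bounds differ only by a factor $O(\ell)$.

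**A Numerical Comparison.** Take $n=100$, $C=5$, $k=30$, and $q=9$ actions. The discrete certificate of AME applies only if one action receives about 84% of the votes. Any non-adaptive $0$-certified defense needs at least $\binom{100}{30}/\binom{55}{30}>9\times10^9$ forward passes. Here $\Lambda_9<38.4$ and $\ell<19.2$, so Algorithm 1 needs fewer than $6\times10^4$ in expectation.

### 4.4 Extension of AMA: Scaling Up

Algorithms 1 and 2 keep a record for each of the $\binom nC$ suspects, which is impractical for large $C$. We can avoid this by running them on small groups of messages and composing the runs. Running time below counts forward passes and real arithmetic operations at unit cost.

**Theorem 4.9 (Near-Optimal Running Time).** Fix $h$ and $\alpha\in(0,1)$, and suppose that $k+hC\le(1-\alpha)n$. For each of the three certificates and every $\delta\in(0,1)$, there is a $\delta$-certified defense with expected running time

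$$\mathrm{poly}\big(n,L,\log(2/\delta)\big)\cdot\Lambda_h^{1+\alpha}.$$

The polynomial depends on $h$ and $\alpha$, and we set $L=1$ in the discrete case.

By Theorem 4.8(b), the exponent $1+\alpha$ cannot be replaced by a constant below $1$ when $\delta\le1/(2h)$.

## 5 Related Work

**Certified Ensembles.** AME [1] is related to randomized ablation for classifiers [9]. Partition ensembles [10] vote over disjoint subsets. They are cheap, but an uncorrupted majority requires $k\le n/(2C+1)$. All these methods are non-adaptive.

**The Feasibility Threshold.** For $k=1$, conditions of the form $n>hC$ are classical in Byzantine agreement, both for finite domains [8] and for convexity spaces [7]. For scalar functions of $k$-subsets, Siegel's repeated median [6] already tolerates nearly half of the inputs being corrupted. Afzali, Ashtiani and Smith [2] use Helly's theorem to show that an arbitrary vector-valued function has a point of large deletion depth. In our setting, their argument gives the sufficiency of Condition 4.4 for the hull when the whole table is available.

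**Black-Box Evaluation.** The closest results on cost come from differential privacy. Linder et al. [4] treat scalar functions by exhaustive evaluation, and [2] extends their guarantee to vectors. Steinke and Steinke [3] reduce the scalar cost with a fixed covering design, and the counting in our lower bounds is of the same kind as theirs. Their upper and lower bounds differ by a factor in the exponent, so they do not settle the effect of adaptivity. Brown et al. [5] obtain fast algorithms for monotone functions. Privacy is a requirement that we do not address. To our knowledge, the optimal adaptive cost of the certificates above was not previously known.

**Techniques.** Algorithm 1 eliminates hypotheses in the manner of the halving algorithm [16]. The analysis of Algorithm 2 uses Clarkson's reweighting and sampling arguments [11, 12]. Clarkson's method assumes that constraints can be tested, whereas here the constraint sets are hidden and only points inside them are revealed. Lemma A.2 overcomes this with a Browder-type fixed-point argument [17], similar in spirit to the one used for regression depth [13]. The composition in Theorem 4.9 is inspired by product constructions of universal sets [15].

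## 6 Conclusion

Choosing message subsets adaptively reduces the cost of the discrete and fixed-dimensional certificates from $\Lambda_1\cdots\Lambda_h$ to $\Lambda_h$, which is optimal up to polynomial factors.

Some limitations remain. We do not know whether the factor $h^{O(h)}$ in Theorem 4.6(b) is necessary. Theorem 4.9 needs a fixed $h$ and some slack in Condition 4.4, and it allows a small failure probability. As in [1], a certificate is only as useful as the benign actions of the base policy. Our results are theoretical, and we report no experiments.

## Appendix A: Technical Proofs

The cost bounds in A.1 and A.2 hold for an arbitrary table $f$. A finite expected cost implies termination with probability one, and the returned action is then verified.

### A.1 Proof in Discrete Action Space

*Proof of Theorem 4.5.* Condition on the state at the start of an iteration in which every $V_a$ is nonempty. For the analysis, draw $T_a$ uniformly from $V_a$ for *every* action $a$, independently of each other and of $J$. Put $U=\bigcup_aT_a$ and $U_a=\bigcup_{a'\ne a}T_{a'}$, so that the evaluated sample is $S\sim u_{U_J}$.

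Let $X_a(S)$ be the fraction of suspects in $V_a$ that are disjoint from $S$. The forward pass removes exactly the fraction $X_{f(S)}(S)$ from $V_{f(S)}$. Given $J=a$, the suspect $T_a$ is independent of $S$. Therefore

$$
\begin{aligned}
\mathbb E\,X_{f(S)}(S)&\ge\frac1q\sum_a\Pr[f(S)=a,\ S\cap T_a=\emptyset\mid J=a]\\
&=\frac1q\sum_a\mathbb E\,u_{U_a}\{S:f(S)=a,\ S\cap T_a=\emptyset\}\\
&\ge\frac1{q\Lambda_q}\,\mathbb E\sum_a u_U\{S:f(S)=a\}=\frac1{q\Lambda_q}.
\end{aligned}
$$

The last inequality uses Lemma 4.3 and the fact that $u_U$ is supported on samples disjoint from $T_a$.

Now let $\Phi=\sum_a\sum_{i=1}^{|V_a|}1/i$. This potential is nonnegative, and it is initially at most $q\ell$. Removing a fraction $X$ of a set $V_a$ lowers $\Phi$ by at least $X$. So each forward pass lowers $\Phi$ by at least $1/(q\Lambda_q)$ in conditional expectation. Summing over the passes bounds their expected number by $q^2\ell\Lambda_q$. ∎

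### A.2 Proofs in Continuous Action Space

Let $h=L+1$ and $r=8h^3$, and let $H\in\{h,r\}$ satisfy $n\ge HC+k$. Set

$$\varepsilon=\frac1{2h\binom rh}\quad\text{if }H=h,\qquad\qquad\varepsilon=\frac1{2r}\quad\text{if }H=r.$$

We use the $\varepsilon$-net theorem [14] for open halfspaces of $\mathbb R^L$, which have VC dimension $h$. It gives an integer $M=\Theta((h/\varepsilon)\log(1/\varepsilon))$, which we take to be at least $h/\varepsilon$, with the following property. For any distribution on $\mathbb R^L$, with probability at least $1-1/(8h)$, a set of $M$ independent draws meets every open halfspace of probability at least $\varepsilon$. Algorithm 2 uses $D=\lceil2M\Lambda_H\rceil$.

Fix one round and its distribution $w$. For a suspect $T$, define a distribution on $k$-samples by

$$P_T=\mathbb E\,u_{T\cup T_2\cup\dots\cup T_H},\qquad T_2,\dots,T_H\text{ independent with law }w.$$

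Call a set $G$ *$T$-typical* if it is a closed halfspace or all of $\mathbb R^L$, and $P_T\{S:f(S)\notin G\}<\varepsilon$. Let $Z_T$ be the intersection of all $T$-typical sets.

We first show that one round is likely to put $Z_T$ inside $\mathrm{conv}K_T$. We then show that most of the sets $Z_T$ share a point.

**Lemma A.1.** For each $T$, with probability at least $1-1/(4h)$, we have $Z_T\subseteq\mathrm{conv}K_T$ after Step 2.

*Proof.* By Lemma 4.3, the law of each sample in Step 2 is pointwise at least $P_T/\Lambda_H$. It is therefore a mixture in which $P_T$ has weight $1/\Lambda_H$. The number of samples from this component is binomial with mean at least $2M$. By the Chernoff bound, it is below $M$ with probability at most $e^{-M/4}\le1/(8h)$.

Given the component labels, these samples are independent with law $P_T$. They avoid $T$, so their values belong to $K_T$. Hence, except with a further probability $1/(8h)$, the set $K_T$ meets every open halfspace that contains $f(S)$ with $P_T$-probability at least $\varepsilon$. In that case every closed halfspace containing $K_T$ is $T$-typical. The intersection of these halfspaces is $\mathrm{conv}K_T$, which therefore contains $Z_T$. ∎

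**Lemma A.2.** There is a point $x$ with $w\{T:x\notin Z_T\}\le1/(4h)$.

*Proof.* Let $Y$ be the convex hull of all values of $f$, which is a compact set. Call a finitely supported distribution $\mu$ on pairs $(T,G)$ *admissible* if $T$ has law $w$ and $G$ is always $T$-typical.

*Step 1: for every admissible $\mu$, some $y\in Y$ satisfies $\mu(y\notin G)<1/(4h^2)$.*

Draw $(T_1,G_1),\dots,(T_{r+1},G_{r+1})$ independently from $\mu$. For $I\subseteq[r+1]$, write $Y_I=Y\cap\bigcap_{i\in I}G_i$.

Fix $I$ with $|I|=H$, and draw $S$ uniformly among the $k$-samples avoiding $\bigcup_{i\in I}T_i$. Conditional on any one pair $(T_i,G_i)$ with $i\in I$, the sample $S$ has law $P_{T_i}$. A union bound gives

$$\Pr[Y_I=\emptyset]\le\Pr[f(S)\notin Y_I]\le H\varepsilon.$$

It follows that $\Pr[Y_{[r]}=\emptyset]\le1/2$. For $H=r$ this is immediate. For $H=h$ it follows from Helly's theorem and a union bound over the $\binom rh$ choices of $I\subseteq[r]$.

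Let $y_I$ be the unique point of least Euclidean norm in $Y_I$, with $y_I=\bot$ if $Y_I$ is empty. We claim that some $B\subseteq[r+1]$ with $|B|\le h$ has $y_B=y_{[r+1]}$. If $Y_{[r+1]}$ is empty, this is Helly's theorem. Otherwise, apply Helly's theorem to the convex sets $Y\cap G_i\cap\{y:\|y\|<\|y_{[r+1]}\|\}$, which have no common point.

Deleting an index outside $B$ does not change $y_{[r+1]}$. By symmetry, $\Pr[y_{[r]}\ne y_{[r+1]}]\le h/(r+1)$. In particular,

$$\Pr[y_{[r]}\ne\bot\text{ and }y_{[r]}\notin G_{r+1}]\le\frac h{r+1}.$$

The set $G_{r+1}$ is independent of $y_{[r]}$, and $\Pr[y_{[r]}\ne\bot]\ge1/2$. So some value $y\in Y$ of $y_{[r]}$ satisfies $\mu(y\notin G)\le2h/(r+1)<1/(4h^2)$.

*Step 2: a fixed point.*

Suppose that the lemma is false. For $z\in Y$ and each $T$ with $z\notin Z_T$, choose a $T$-typical halfspace $G_{z,T}$ that omits $z$. For the other suspects put $G_{z,T}=\mathbb R^L$. The law $\mu^z$ of $(T,G_{z,T})$ under $T\sim w$ is admissible. These finitely many halfspaces are closed, so $\mu^z(x\notin G)>1/(4h)$ for all $x$ in an open neighborhood of $z$.

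Cover $Y$ by finitely many such neighborhoods, around points $z_i$, and take a subordinate continuous partition of unity $(\varphi_i)$. For each $x\in Y$, the mixture $\mu_x=\sum_i\varphi_i(x)\mu^{z_i}$ is admissible and satisfies

$$\mu_x(x\notin G)>\frac1{4h}.\tag{1}$$

For $y\in Y$, the set $O_y=\{x\in Y:\mu_x(y\notin G)<1/(4h^2)\}$ is relatively open. By Step 1, these sets cover $Y$. Take a finite subcover $(O_{y_j})$ and a subordinate continuous partition of unity $(\chi_j)$. By Brouwer's theorem, the map $x\mapsto\sum_j\chi_j(x)y_j$ from $Y$ to $Y$ has a fixed point $x$.

By Carathéodory's theorem, $x$ is a convex combination of at most $h$ points $y_j$ with $\chi_j(x)>0$, and hence with $x\in O_{y_j}$. A convex set that omits $x$ must omit one of these points. Therefore $\mu_x(x\notin G)<h/(4h^2)$, which contradicts (1). ∎

*Proof of Theorem 4.6.* (b) By Lemmas A.1 and A.2, the minimum in Step 3 has conditional expectation at most $1/(2h)$ in every round. Let $W_R$ be the total weight after $R$ rounds, with the weights frozen once the algorithm stops. Then

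$$\mathbb E\,W_R\le|\mathcal T|\Big(1+\frac1{2h}\Big)^R.$$

Suppose that the algorithm has not stopped after $R$ rounds. Then the current hulls $\mathrm{conv}K_T$ have no common point, so some $h$ or fewer of them have none. Each of the $R$ points chosen so far lies outside one of these hulls. Since hulls only grow, it also lay outside that hull when it was chosen. Thus some weight was doubled at least $R/h$ times, and $W_R\ge2^{R/h}$.

By Markov's inequality, this event has probability at most

$$|\mathcal T|\,e^{R/(2h)}\,2^{-R/h}\le e^{\ell-R/(6h)}.$$

So the expected number of rounds is $O(h\ell)$, and the cost is $O(h^2\varepsilon^{-1}\log(1/\varepsilon)\,\ell\Lambda_H)$. Substituting the two values of $\varepsilon$ proves (b).

(a) Apply (b) in dimension one to each coordinate separately. This costs $O(L\ell\Lambda_2)$. If $L>\Lambda_1$, use Proposition 4.2 with $h=2$ instead. ∎

### A.3 Proofs of the Lower Bounds

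*Proof of Theorem 4.8.* Choose actions $v_1,\dots,v_h$ such that the sets $F_j=\langle\{v_i:i\ne j\}\rangle$ have no common point. For the discrete certificate, take all the actions. For the range, take the all-zeros vector $v_1$ and the all-ones vector $v_2$. For the hull, take the vertices of a simplex. Indices are read modulo $h$.

**The Instances.** Use distinct messages $1,\dots,n,*_1,\dots,*_h$. The received vector is always $(1,\dots,n)$. Given any table $f$, extend it to a base policy as follows:

- on $k$ distinct unstarred messages, use $f$;
- on an input that contains $*_j$ and no other kind of starred message, output $v_{j+1}$;
- on every other input, output $v_1$.

This policy ignores the order of its inputs. Forward passes outside the table reveal nothing about $f$.

Let $T_1,\dots,T_h\subseteq[n]$ be disjoint sets of size at most $C$. Call a $k$-sample *free* if it avoids all of them. For $b\in[h]$, let $f_b(S)=v_b$ if $S$ is free. Otherwise let $f_b(S)=v_i$, where $i$ is the least index with $S\cap T_i\ne\emptyset$.

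In *world $j$*, the table is $f_{j+1}$, the corrupted positions are $T_j$, and the benign messages in those positions were all $*_j$. No $k$-sample of the benign vector produces $v_j$. So a correct output in world $j$ must lie in $F_j$.

Run the defense with the same coins in all $h$ worlds. The runs coincide until a free sample is evaluated. If none is evaluated, they return the same action, and this action is wrong in at least one world. Hence, for every choice of the sets $T_j$,

$$\Pr[\text{a free sample is evaluated}]\ge1-h\delta.\tag{2}$$

**(a)** If $n<hC+k$, choose the sets $T_j$ to cover more than $n-k$ positions. Then no sample is free, and all $h$ worlds have the same base policy and the same received messages. Any defense therefore fails in one of them with probability at least $1/h$.

**(b)** Fix $T_1,\dots,T_{h-1}$ of size $C$, and draw $T_h$ uniformly among the $C$-subsets of the remaining positions. The table $f_h$ does not depend on $T_h$, so neither does the run on $f_h$. A fixed $k$-sample is free with probability at most

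$$\binom{n-(h-1)C-k}{C}\Big/\binom{n-(h-1)C}{C}=\frac1{\Lambda_h}.$$

If the defense has cost $Q$, the left side of (2) therefore averages to at most $Q/\Lambda_h$.

**(c)** Draw $T_1,\dots,T_h$ as uniformly random disjoint $C$-sets. The samples of a non-adaptive defense are independent of these sets. Each sample is free with probability $\binom{n-hC}k/\binom nk=1/(\Lambda_1\cdots\Lambda_h)$. Now apply (2).

**(d)** Draw independent uniform suspects $U_1,\dots,U_L$. For a fixed $k$-sample $S$, the number $X_S$ of these suspects that $S$ avoids satisfies $\mathbb E\,2^{X_S}\le e^{L/\Lambda_1}$. With $B=n+2L/\Lambda_1$, Markov's inequality gives $\Pr[X_S\ge B]<2^{-n}$. We may therefore fix $U_1,\dots,U_L$ so that $X_S<B$ for every $S$.

Let coordinate $l$ of $f(S)$ be $0$ if $S$ meets $U_l$, and $1$ otherwise. Draw $l\in[L]$ uniformly, and then draw a uniform suspect $T$ disjoint from $U_l$. Obtain $f'$ from $f$ by changing coordinate $l$ to $0$ on the samples that avoid $U_l\cup T$. Consider two worlds.

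- The table is $f$, and the positions $U_l$ originally held $*_1$. Every benign action has $1$ in coordinate $l$.
- The table is $f'$, and the positions $T$ originally held $*_2$. Every benign action has $0$ in coordinate $l$.

As in (2), the run on $f$ must evaluate a sample avoiding $U_l\cup T$ with probability at least $1-2\delta$. That run is independent of $(l,T)$, and a fixed sample avoids $U_l\cup T$ with probability at most $B/(L\Lambda_2)$. So the cost is at least $(1-2\delta)L\Lambda_2/B$. Finally, $L/B\ge\min\{L,\Lambda_1\}/(n+2)$. ∎

### A.4 Proof of the Running-Time Bound

*Proof of Theorem 4.9.* The range certificate follows from the one-dimensional hull certificate, applied to each coordinate with failure probability $\delta/L$. So consider the discrete or the hull certificate. The *basic algorithm* is Algorithm 1, or Algorithm 2 with $H=h$. Implicit constants may depend on $h$ and $\alpha$.

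Each iteration of the basic algorithm takes time polynomial in the number of messages, suspects and samples. For Step 3 of Algorithm 2, this holds because the least-norm point of an intersection of hulls is determined by at most $h$ of them, as in Lemma A.2. In fixed dimension, all such candidates can be computed and tested in polynomial time. Since $\Lambda_h\le\binom nC$, the basic algorithm already proves the theorem when $C$ is bounded. We may thus assume that $C$ exceeds a large constant.

**An Estimate for $\Lambda_h$.** Put $\kappa=k/n$, $\rho=C/n$ and $t=kC/n$, and define

$$\psi(\kappa,\rho)=\int_0^1\!\!\int_0^1\frac{du\,dv}{1-h\rho-\kappa u+\rho v}.$$

On the triangle $\{\kappa,\rho\ge0,\ \kappa+h\rho\le1-\alpha/2\}$, the function $\psi$ is uniformly continuous and at least $1$. The quantity $t\psi(\kappa,\rho)$ is the integral over $[0,k]$ of the increasing function $z\mapsto\ln(1+C/(n-hC-z))$. Its left Riemann sum is $\ln\Lambda_h$. Hence, for all parameters in this triangle,

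$$t\le\ln\Lambda_h\le t\,\psi(\kappa,\rho)\le\ln\Lambda_h+O(1).\tag{3}$$

**Parameters.** Choose a small constant $\theta>0$ and then a large integer constant $m_0\ge\theta^{-2}$. Set

$$b=\lceil\theta/\rho\rceil,\qquad\beta=b\rho,\qquad m=\max\{m_0,\lceil\sqrt t\,\rceil\},$$

$$C'=\lceil(1+\theta)\beta m\rceil,\qquad k'=\lceil(\kappa+\theta)m\rceil,\qquad g=\lceil k/(k'b)\rceil.$$

We have $\max\{\theta,\rho\}\le\beta\le\rho+\theta\le1$. It follows that

$$|k'/m-\kappa|\le2\theta,\qquad|C'/m-\rho|\le3\theta,\qquad C'\le(1+2\theta)\beta m,\qquad g\le\frac t{k'\beta}+1=O(m).$$

For small $\theta$, these give $k'+hC'\le(1-\alpha/2)m$. Since $t\le C$ and $C$ is large, we also have $m\le\theta C$, and so $mb\le\theta n$. Using $\kappa+\theta\le1$, we obtain

$$gmb\le\frac{km}{k'}+mb\le\frac{\kappa n}{\kappa+\theta}+\theta n\le n.$$

**One Run.** Use a uniformly random permutation of $[n]$ to form $g$ disjoint groups, each consisting of $m$ blocks of $b$ positions. A *node* at depth $i$ is a list $\sigma=(J_1,\dots,J_i)$, where $J_p$ is a set of $k'$ blocks from group $p$. Define its value $F(\sigma)$ recursively.

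- At depth $g$, the chosen blocks contain $gk'b\ge k$ positions. Let $F(\sigma)$ be the value of $f$ on the first $k$ of them.
- At depth $i<g$, run the basic algorithm with parameters $(m,C',k')$ in place of $(n,C,k)$ on the table $J\mapsto F(\sigma,J)$. Let $F(\sigma)$ be its output.

Each node has independent coins. Its value is computed only when first requested, and is then stored. The run returns the value of the root.

**Correctness of One Run.** The number of corrupted positions in a group is hypergeometric with mean at most $\beta m$. The Chernoff bound applies to sampling without replacement [18], so this number exceeds $C'$ with probability at most $e^{-\theta^2\beta m/3}\le e^{-\theta^3m/3}$. Since $g=O(m)$ and $m_0$ is large, with probability at least $1-1/(2h)$ every group has at most $C'$ blocks containing a corrupted position.

On this event, every node whose chosen blocks are all uncorrupted has its value in $\langle\mathcal A_{\rm benign}\rangle$. This is clear at depth $g$. At a smaller depth, the value is verified, so it lies in the closure of the values of the node's uncorrupted children. Induction gives the claim, in particular at the root.

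**Time of One Run.** Let $\Lambda'$ be the value of $\Lambda_h$ for the parameters $(m,C',k')$. In expectation, a node requests $O(m)\Lambda'$ children and performs $2^{O(m)}$ other operations. Whether a child is requested does not depend on the coins in that child's subtree. The expectations therefore multiply, and the expected time is at most

$$\mathrm{poly}(n)\,2^{O(m)}\big(O(m)\Lambda'\big)^g\le\mathrm{poly}(n)\,e^{O(m\log m)}(\Lambda')^g.$$

Apply (3) to both sets of parameters. For small $\theta$, the uniform continuity of $\psi$ gives

$$
\begin{aligned}
g\ln\Lambda'&\le\frac{gk'C'}m\,\psi\Big(\frac{k'}m,\frac{C'}m\Big)\\
&\le\big((1+2\theta)t+O(m)\big)\,\psi\Big(\frac{k'}m,\frac{C'}m\Big)\\
&\le\Big(1+\frac\alpha2\Big)\ln\Lambda_h+O(m).
\end{aligned}
$$

Since $m=O(1+\sqrt t)$ and $t\le\ln\Lambda_h$, the terms $O(m\log m)$ total at most $(\alpha/2)\ln\Lambda_h+O(1)$. So one run takes expected time $\mathrm{poly}(n)\Lambda_h^{1+\alpha}$.

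**Amplification.** Make $R=O(\log(2/\delta))$ independent runs. By Hoeffding's inequality, with probability at least $1-\delta$ fewer than $R/h$ of their outputs lie outside $\langle\mathcal A_{\rm benign}\rangle$. Suppose that this is so.

In the discrete case, return a most frequent output. It occurs at least $R/q=R/h$ times, so it is benign.

In the continuous case, return a centerpoint of the outputs, that is, a point such that every closed halfspace containing it contains at least $R/h$ outputs. Such a point exists by the centerpoint theorem, and it can be found in polynomial time in fixed dimension. If it lay outside $\mathrm{conv}(\mathcal A_{\rm benign})$, some closed halfspace would contain it and be disjoint from that hull. This halfspace would contain fewer than $R/h$ outputs, a contradiction. ∎
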